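\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{proposition}{\sc Proposition}
\newtheorem{lemma}[proposition]{\sc Lemma}
\newtheorem{definition}{\sc Definition}
\newtheorem{remark}{\sc Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PV}{\mathcal{P}}

\begin{document}

\title{Name your bonus! A maxmin referral program that does not depend on the network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller rewards informed consumers for referring their friends, through public posts or private messages. Audiences overlap, and the seller observes neither the network nor what consumers know about it. We solve her maxmin problem for one-step diffusion, over all programs in which referrers move once and simultaneously. If she knows only that the network contains a pattern $G$, whose members know their places in it, the best profit she can guarantee is the value $\PV(G)$ of an explicit concave problem. When she knows the communication costs and observes communication, \emph{one} program secures $\PV(G)-\varepsilon$ for all $G$ at once, under every finite information structure and in every equilibrium. In this program referrers name their own bonus. When costs are unknown, simply paying the lowest claim secures $\PV(G)$, provided that the network is common knowledge among consumers and each audience of $G$ can be reached by two of them. By contrast, on some such networks every bonus schedule based on the number of referrers has an equilibrium that yields an arbitrarily small fraction of $\PV(G)$. We also determine which new links raise the guarantee and which mix of channels supports it.
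\end{abstract}

\noindent\textbf{JEL classification}: D42, D44, D82, D85.

\section{Introduction}\label{sec:intro}

A company that runs a referral program buys access to a network it cannot see. Its customers know who their friends are, and they often have some idea of who else talks to those friends. When several of them invite the same person, all bear the cost of the invitation and at most one sale results. The rules of the program decide how much of this duplication takes place and who pays for it.

\citet{CPR} put this congestion at the center of the analysis. They distinguish \emph{Public} word of mouth (WOM), where one post reaches all friends at a fixed cost, from \emph{Private} WOM, where each contact is costly. Their seller knows the degree distributions of a large random network and posts a bonus, which the referrers of a buyer split equally. They find that, under Public WOM, a denser network can reduce profit. They also find that a seller who uses both channels should reward them differently.

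Their analysis takes the form of the program as given. This leaves open the prior question of what program the seller should run. The answer would seem to depend on the details of the network, since a well-connected friend needs less encouragement to be contacted than an isolated one, and a single post reaches both. It would also seem to depend on what consumers know about one another and on which equilibrium they play.

In this paper we keep the market and the two channels of \citet{CPR}, and allow any finite network and any finite information structure. The seller may use any program in which informed consumers move once and simultaneously. She knows only that the network contains some pattern $G$ of audiences, possibly several times over, and that the consumers who have those audiences know their places in the pattern. She evaluates a program by its worst outcome.

Our main result, Proposition \ref{prop:main}, is that the best guarantee is an explicit number $\PV(G)$, and that the program which approaches it \emph{does not depend on $G$}. Knowledge of $G$ tells the seller how much she can count on, but she does not need it to write the rules. The program lets each referrer claim a share of the price for each friend, and only the lowest claim on a friend counts. It also refunds communication costs and lowers the power of incentives as claims rise, which removes almost all the rent of a hub who has no competitor. For this the seller must know the costs and observe communication.

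We then drop these two requirements. If the network is common knowledge among consumers and each audience of $G$ can be reached by two of them, a program that just pays the lowest claim earns at least $\PV(G)$ in every equilibrium (Proposition \ref{prop:plain}). This program has no parameter to tune. Posted bonuses cannot replace claims: on some networks of this kind, every schedule based on the number of referrers has an equilibrium with an arbitrarily small fraction of $\PV(G)$, even if the schedule is tailored to the network and refunds costs (Proposition \ref{prop:posted}).

Finally, we return to the questions of density and channel mix. New links never lower the guarantee, and a simple test tells when they raise it. When each audience is shared by many consumers who know only their own place, paying the lowest claim produces the optimal mix in the limit, although it treats the two channels alike.

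Section \ref{sec:lit} reviews earlier work and Section \ref{sec:model} presents the model. Section \ref{sec:main} contains the main results. Sections \ref{sec:dense} and \ref{sec:mix} deal with density and with the mix of channels, and Section \ref{sec:concl} concludes. Proofs are in the appendices.

\section{Related literature}\label{sec:lit}

Referral rewards have been studied by \citet{BGL}, \citet{AK}, \citet{LSV}, \citet{LJJ} and \citet{KO}, and recently, for public health programs, by \citet{Neoh}. In these papers, as in \citet{CPR}, the designer works with a given statistical model of contacts. We ask what she can achieve without one. The question is related to that of \citet{AMS}, who measure the value of network information for seeding.

Competition in claims is a form of price competition with costly advertising, with the seller in the role of the customer. For a single audience, our benchmark is the surplus in the model of \citet{Butters}, who showed that such competition yields the efficient amount of random advertising. \citet{SS}, \citet{McAfee} and \citet{ABL} study related games with finitely many firms, and \citet{BBM} bound prices across information structures. Our setting has overlapping audiences, each with a joint cost, and the rules of competition are the object of design. The maxmin criterion follows \citet{Carroll}, and matching a mechanism with a least favorable environment follows \citet{BD}. Letting an agent choose the power of her incentives goes back to \citet{LT}. The tail integration in Lemma \ref{lem:tail} is familiar from the analysis of first-price auctions \citep{ST}.

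Choosing referrers is a problem of maximizing coverage minus cost. Our benchmark uses the Poisson rounding of \citet{DRY}. If some solution has value $V$ and cost $C$, a polynomial-time algorithm that sees the instance can secure $V-C-C\ln(V/C)$, and this is tight \citep{Jin,BF}; see also \citet{SVW}. \citet{Deng} turn such algorithms into truthful procurement auctions. There the buyer knows the value function, collects bids before anybody acts, and obtains guarantees on welfare. Here the guarantee is on profit, it is at least as large as the expression above (up to $\varepsilon$), and nothing is learned before costs are sunk. \citet{Gairing} designs payoffs for covering games that depend on the number of players covering each element and are optimal in the worst case over instances. Proposition \ref{prop:posted} shows that, in our problem, rules of this type cannot secure any fixed fraction of $\PV(G)$ network by network.

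\section{Model}\label{sec:model}

A seller faces finitely many informed consumers and a finite set $J$ of uninformed ones. An uninformed consumer can buy one unit only if an informed friend tells her about the product, and she does not pass the news on. Her reservation value is private, uniform on $[0,1]$ and independent of everything else. Reaching her therefore brings an expected revenue of at most $v=1/4$, attained at the price $1/2$. Both programs that we propose charge this price. Sales to informed consumers are left aside.

An informed consumer can post, which informs all her friends at cost $c>0$, or write to any of them at cost $c_{pr}>0$ each. We impose no order on the two costs. A channel may be closed, in which case its cost is $\infty$ and it is never used. Public WOM is the case $c_{pr}=\infty$, and Private WOM is the case $c=\infty$.

A \emph{program} is any set of rules, announced in advance, with the following timing:
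\begin{enumerate}[(i)]
\item the seller may send instructions, which can be personal and random;
\item informed consumers simultaneously choose whom to inform and send a report to the seller;
\item prices are set, purchases take place and transfers are made, according to the instructions, the reports, the communication and (for transfers) the purchases.
\end{enumerate}
Consumers are risk neutral and can stay idle, with payoff zero. The seller's profit $\Pi$ is expected revenue minus expected transfers. Equilibrium means Bayes--Nash equilibrium in mixed strategies.

\subsection{The social network}

A \emph{network} $G=(N_i)_{i\in I}$ gives each member $i$ of a finite set $I$ a nonempty audience $N_i\subseteq J$. We call $j$ \emph{linked} if she belongs to some $N_i$.

An \emph{environment} consists of a finite population of informed consumers and a finite set of states with a common prior. The state determines everybody's friends and a signal for each informed consumer, which reveals at least her own friends. The seller does not observe the state. If there is only one state, we say that the network is \emph{commonly known}.

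\begin{definition}\label{def:contain}
An environment \emph{contains $G$ $r$ times} if, in every state, exactly $r$ distinct consumers are designated as stand-ins for each $i\in I$, the friends of each of them include $N_i$, and each consumer can tell from her signal for which $i$ she stands in. It \emph{contains $G$} if this holds for some $r\ge1$.
\end{definition}

A consumer may stand in for several members of $I$, and all other consumers and links are unrestricted. The basic case is $r=1$: the links of $G$ are present in every state, and each member of $I$ is her own stand-in.

One family of environments will serve as the worst case. In $\mathcal E_r(G)$ there are $3r^3|I|^2$ informed consumers. Among them, $r|I|$ distinct ones are assigned uniformly at random as stand-ins, $r$ for each $i$. A stand-in for $i$ has the friends $N_i$ and learns only $i$. The remaining consumers have no uninformed friends. Thus each consumer knows her own place and nobody else's.

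\subsection{Exposure and congestion}

A \emph{plan} for $G$ specifies an expected number of posts $y_i\geq0$ for each audience and an expected number of private messages $s_j\ge0$ for each $j$, with $s_j=0$ if $j$ is not linked. The \emph{exposure} of $j$ is
\[
z_j=s_j+\sum_{i:\,j\in N_i}y_i .
\]
When many consumers act independently, $j$ is missed with probability close to $e^{-z_j}$. This leads us to define the \emph{Poisson value} of $G$:
\begin{equation}\label{eq:P}
\PV(G)=\max_{y,s}S_G(y,s),\qquad
S_G(y,s)=v\sum_{j}(1-e^{-z_j})-c\sum_i y_i-c_{pr}\sum_j s_j .
\end{equation}
For one audience $N$ under Public WOM, $\PV(G)=v|N|\,\Psi\big(c/(v|N|)\big)$, where
\[
\Psi(x)=\max_{z\ge0}\,(1-e^{-z}-xz).
\]
We have $\Psi(x)=1-x+x\ln x$ for $0<x\le1$, and $\Psi(x)=0$ for $x>1$.

Suppose that informing $j$ earned a consumer $vm_j$. No post and no message in $G$ would be strictly profitable if
\begin{equation}\label{eq:dual}
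v\sum_{j\in N_i}m_j\le c\quad\text{for all } i\in I,\qquad
vm_j\le c_{pr}\quad\text{for all linked } j .
\end{equation}

\begin{lemma}\label{lem:kkt}
Optimal plans exist, and they all have the same exposures $z^*$. A plan is optimal if and only if $m_j=e^{-z_j}$ satisfies \eqref{eq:dual}, with equality in the first condition when $y_i>0$ and in the second when $s_j>0$.
\end{lemma}

In both of our programs consumers make \emph{claims}, which are shares of the price. Let $B_j\in[0,1]$ be the lowest claim on $j$, with $B_j=1$ if there is none. An outsider who tried to undercut it could earn $vm_j$, where
\begin{equation}\label{eq:m}
m_j=\sup_{b\in[0,1]}b\Pr(B_j>b).
\end{equation}
The next lemma says that if undercutting does not cover the cost of communication, then the lowest claims leave the seller the Poisson value.

\begin{lemma}\label{lem:tail}
Let the $B_j$ be any random variables in $[0,1]$, and define $m_j$ by \eqref{eq:m}. For every $z\ge0$,
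\begin{equation}\label{eq:tail}
\E[1-B_j]\ge 1-e^{-z}-zm_j .
\end{equation}
If $m/\lambda$ satisfies \eqref{eq:dual} for some $\lambda\ge1$, then $v\sum_j\E[1-B_j]\ge\PV(G)-(\lambda-1)v|J|$.
\end{lemma}

\section{The guarantee of the seller}\label{sec:main}

\subsection{Known costs}

\begin{proposition}\label{prop:main}
Suppose that the seller knows $c$ and $c_{pr}$ and observes posts and messages.
\begin{enumerate}[(i)]
\item For every $\varepsilon>0$ there is a program with nonnegative payments, depending only on $c$, $c_{pr}$, $|J|$ and $\varepsilon$, that has an equilibrium in every environment. For every network $G$, all its equilibria in all environments containing $G$ satisfy
\[
\Pi\ge\PV(G)-\varepsilon .
\]
\item For every $G$ and $r$, all equilibria of all programs in $\mathcal E_r(G)$ satisfy
\[
\Pi\le\PV(G)+v|J|/r .
\]
\end{enumerate}
Hence, over the environments that contain $G$ and the programs that have an equilibrium in each of them,
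\[
\sup_{\text{program}}\ \inf_{\text{environment}}\ \inf_{\text{equilibrium}}\Pi
\;=\;\PV(G)\;=\;
\inf_{\text{environment}}\ \sup_{\text{program}}\ \sup_{\text{equilibrium}}\Pi .
\]
\end{proposition}

On the right-hand side the seller learns the environment, tailors the program to it and selects her favorite equilibrium. In the worst case she does no better than a seller who runs the program of part (i) and has never heard of $G$.

We call that program the \emph{refund program}. Fix an integer $M\ge3$ and let $\tau=1-1/M$. Claims are chosen from $\mathcal B=\{1,\tau,\tau^2,\dots\}\cup\{0\}$. The rules are as follows.

\begin{enumerate}[(a)]
\item A \emph{private offer} is a claim on one friend, and its cost is $\kappa=c_{pr}$. A \emph{public offer} is a claim on each of one's friends, and its cost is $\kappa=c$. A consumer may file at most one private offer per friend and at most one public offer. Her public claim on a friend may not exceed her private claim on that friend.
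\item If she files a public offer, she posts and sends no message. Otherwise she writes to the friends named in her private offers. The seller refunds the cost of this communication.\footnote{A consumer who communicates in any other way has her offers voided and receives nothing. Such actions are equivalent to idleness or strictly worse, so we ignore them.}
\item A claim \emph{wins} if it is strictly below all claims of other consumers on the same friend. An offer with claims $(b_j)$ has \emph{face value} $F=v\sum_j b_j$ and \emph{yield} $\rho=v\sum_j b_j\mathbf 1\{b_j\text{ wins}\}$. Its \emph{score} is $a(\rho-\kappa)$, where the \emph{stake} is
\[
a=\min\{1,(\kappa/F)^M\}\qquad(a=1\text{ if }F=0).
\]
\item On top of the refund, the consumer receives $\eta$ times the sum of her private scores and $\eta w$ times her public score. The weights $\eta,w\in(0,1]$ are fixed in the proof.
\end{enumerate}

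The stake is what makes the program work. Since it is positive, a consumer files an offer only if its expected yield covers its cost, so refunds never exceed winning claims in expectation. Since it falls steeply with the face value, she keeps lowering her claims until the expected yield barely covers the cost. She thus undercuts herself as a rival with the same friends would. Lemma \ref{lem:tail} then applies even to an audience that only one hub can reach.

\begin{remark}\label{rem:simple}
If only one channel is open, one can take $\eta=w=1$. An offer is then paid $(1-a)\kappa+a\rho$, an average of its cost and its yield. This covers the case $c_{pr}\ge c$ of \citet{CPR}, because closing the private channel then leaves $\PV(G)$ unchanged.
\end{remark}

\subsection{Unknown costs}

When audiences are contested, real rivals can do the work of the stake. In the \emph{lowest-claim program}, a consumer attaches a claim in $[0,1]$ to each friend she informs. If the friend buys, the referrer with the lowest claim receives that share of the price, and ties are split equally. Nothing else is paid. The seller needs to observe only the buyers and the claims made on them, and her profit is $v\sum_j\E[1-B_j]$. The program of \citet{CPR} is what remains if all claims are forced to equal a number chosen by the seller.

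\begin{proposition}\label{prop:plain}
The lowest-claim program has an equilibrium in every environment, and every equilibrium satisfies the following.
\begin{enumerate}[(i)]
\item If the network is commonly known and contains $G$ twice, then $\Pi\ge\PV(G)$.
\item In any environment that contains $G$ $r$ times, $\Pi\ge\PV(G)-v|J|(1+\ln r)/r$.
\item If the network is $G$ itself and is commonly known, then for every plan
\[
\Pi\ge v\sum_j(1-e^{-\hat z_j})-c\sum_iy_i-c_{pr}\sum_js_j ,
\]
where $\hat z_j=z_j-\max\{y_i:j\in N_i\}$ if $j$ has at least two informed friends, and $\hat z_j=0$ otherwise.
\end{enumerate}
\end{proposition}

Part (i) involves no approximation: two competitors per audience are enough, whatever else the network contains. Part (iii) does not require audiences to be duplicated. For instance, if every informed consumer has $d$ friends and every uninformed one has $k\ge2$, the plans $y_i=z/(k-1)$ give
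\[
\Pi\ge v|J|\,\Psi\Big(\frac{k}{k-1}\cdot\frac{c}{vd}\Big),
\]
however clustered the network is. Some competition is indispensable here, since a consumer who knows that she is a buyer's only friend claims the whole price.

\subsection{Claimed vs posted bonuses}

One may wonder whether a better way of splitting a posted bonus would do as well. Under Public WOM, a \emph{posted schedule} consists of a price, a payment $f_0\geq0$ per post, and a payment $f(\ell)\ge0$ to each referrer of a buyer who has $\ell$ referrers. Equal splitting is the case $f_0=0$ and $f(\ell)=b/\ell$.

\begin{proposition}\label{prop:posted}
Consider Public WOM. For every $\varepsilon>0$ there are a cost $c$ and a network $G$ with $\PV(G)>0$ for which the following holds. In the commonly known network with two copies of each member of $I$, every posted schedule has an equilibrium with $\Pi\le\varepsilon\PV(G)$.
\end{proposition}

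In that network the lowest-claim program earns at least $\PV(G)$ in all equilibria. A schedule fails because it fixes a single threshold of profitability. Audiences below the threshold are ignored, while those well above it can be taken over by referrers who create almost no surplus. The comparison concerns worst equilibria, and a schedule may have good equilibria as well.

At the other extreme is a seller who sees the whole network, picks the referrers and pays them only their costs. She can earn more than $\PV(G)$. The next result, which adapts known bounds \citep{GK,Jin,BF}, limits what she can be sure of finding.

\begin{proposition}\label{prop:hard}
\begin{enumerate}[(i)]
\item If some set of posts and messages in $G$ brings revenue $V$ at cost $C\in(0,V]$, then $\PV(G)\ge V\Psi(C/V)=V-C-C\ln(V/C)$.
\item Fix a rational $x\in(0,1)$ and $\varepsilon>0$. Consider, under Public WOM, the pairs $(G,c)$ in which all of $J$ can be informed at cost at most $xv|J|$. Unless $\mathsf{P}=\mathsf{NP}$, no polynomial-time algorithm selects in each such pair a set of posts with revenue minus cost at least $(\Psi(x)+\varepsilon)v|J|$.
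\end{enumerate}
\end{proposition}

On this class, the equilibria of the refund program therefore come within any $\varepsilon$ of the best guarantee available to a polynomial-time seller with complete data.

\section{Adding links to the network}\label{sec:dense}

With an equally split bonus, a seller may wish to confine her program to a sparse network. For the guarantee there is no such motive, and she need not even adjust the program when links are added. What remains to be seen is which links are valuable.

\begin{proposition}\label{prop:dense}
Let $G'$ be obtained from $G$ by adding links, and let $z^*$ be the optimal exposures in $G$. Then $\PV(G')\ge\PV(G)$. The inequality is strict if and only if $m_j=e^{-z_j^*}$ violates \eqref{eq:dual} for $G'$.
\end{proposition}

The test values each friend by the probability that she is currently missed. New links help exactly when, at these values, some post or message becomes worth more than it costs. In particular, any new link of an audience with $y_i>0$ in an optimal plan raises the guarantee.

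The comparison is not confined to guarantees. Take any equilibrium of any program in the sparse environment $\mathcal E_r(G)$. By Proposition \ref{prop:main}, a seller who moves from it to the refund program in any environment containing $G'$ gains at least $\PV(G')-\PV(G)-\varepsilon-v|J|/r$.

\section{Combining Public and Private WOM}\label{sec:mix}

Suppose now that both channels are open. The lowest-claim program never asks how a buyer was reached. Nevertheless, it sorts communication between the channels correctly when audiences are widely shared.

\begin{proposition}\label{prop:mix}
For each $r$, take any equilibrium of the lowest-claim program in $\mathcal E_r(G)$. Let $y_i^r$ be the expected number of posts by stand-ins for $i$, and $s_j^r$ the expected number of messages to $j$.
\begin{enumerate}[(i)]
\item No equilibrium of any program in $\mathcal E_r(G)$, whether or not it discriminates between channels, improves on its profit by more than $v|J|(2+\ln r)/r$.
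\item The sequence $(y^r,s^r)$ is bounded, and each of its limit points $(y,s)$ is an optimal plan. For every linked $j$,
\[
s_j=\max\Big\{0,\ \ln\frac{v}{c_{pr}}-\sum_{i:\,j\in N_i}y_i\Big\}.
\]
\end{enumerate}
\end{proposition}

Private messages thus put a floor of $\ln(v/c_{pr})$ under the exposure of every linked consumer. They go only to those whom posts leave below that floor.

\section{Conclusion}\label{sec:concl}

Overlapping audiences waste effort, but they also make referrers compete. A program in which referrers name their bonus uses that competition, and a stake that falls with the claim supplies it where it is missing. With known costs and observable communication, one such program comes arbitrarily close to the best possible guarantee for every pattern of audiences.

The results have limits. Diffusion lasts one step, and the upper bound excludes programs that interview consumers and then tell them what to do. The refund program relies on exact knowledge of costs, and its incentives can be weak. The lowest-claim program has neither drawback, but it needs contested audiences. Finally, optimality is in the maxmin sense. A seller with a reliable statistical model may do better, and a random network such as that of \citet{CPR} need not contain any large fixed pattern. We leave open whether one program can be optimal for all random patterns, or for cascades in which buyers become referrers.

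\appendix

\section{Proofs}\label{app:proofs}

Throughout, $i$ denotes a member of $I$ and $\nu$ an informed consumer of the environment. The \emph{surplus} is $v$ times the expected number of members of $J$ who are reached, minus expected communication costs. Since consumers can stay idle, equilibrium profit never exceeds surplus.

\subsection*{Proof of Lemma \ref{lem:kkt}, page \pageref{lem:kkt}}

The function $S_G$ is continuous and concave, and it tends to $-\infty$ as the plan grows, so a maximum exists. If two optimal plans had different exposures, their average would be strictly better. The stated conditions are the first-order conditions on the nonnegative orthant, which are necessary and sufficient by concavity. \qed

\subsection*{Proof of Lemma \ref{lem:tail}, page \pageref{lem:tail}}

We have
\[
\E[B_j]=\int_0^1\Pr(B_j>b)\,db\le e^{-z}+\int_{e^{-z}}^1\frac{m_j}{b}\,db=e^{-z}+zm_j ,
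\]
which is \eqref{eq:tail}. Next, any vector $m'$ that satisfies \eqref{eq:dual} also satisfies, for every plan,
\begin{equation}\label{eq:weak}
v\sum_jz_jm'_j=\sum_iy_i\,v\sum_{j\in N_i}m'_j+\sum_js_j\,vm'_j\le c\sum_iy_i+c_{pr}\sum_js_j .
\end{equation}
Take an optimal plan. Its cost $C^*$ is at most $v|J|$, because $\PV(G)\ge0$. Apply \eqref{eq:tail} with $z=z_j^*$ and \eqref{eq:weak} with $m'=m/\lambda$:
\[
v\sum_j\E[1-B_j]\ge v\sum_j(1-e^{-z^*_j})-\lambda C^*=\PV(G)-(\lambda-1)C^* .
\]
\qed

\subsection*{Proof of Proposition \ref{prop:main} and Remark \ref{rem:simple}, page \pageref{prop:main}}

\textbf{Part (i).} Let $\gamma=(M+1)/(M-2)$. A private offer has face value at most $v$, so its stake is at least $\underline a=\min\{1,(c_{pr}/v)^M\}$. If both channels are open, choose
\[
w=\min\Big\{1,\frac{\underline a\,c_{pr}}{Mv|J|}\Big\},\qquad
0<\eta\le\min\Big\{\frac12,\frac{c}{2c_{pr}|J|}\Big\}.
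\]
If one is closed, no offer is allowed on it, and we take $w=1$ and any $\eta\in(0,1]$. Each score is at least $-\kappa$, so the refund covers all negative scores and payments are nonnegative.

A consumer's payoff is her weighted sum of scores. The set $\mathcal B$ is compact and its positive points are isolated, so $(b,b')\mapsto b\mathbf 1\{b<b'\}$ is continuous on $\mathcal B^2$. With finitely many signals, the game has compact metric strategy spaces and continuous payoffs. Such a game has a mixed equilibrium \citep{Glicksberg}.

Fix an equilibrium in an environment that contains $G$ $r$ times. In Steps 1 and 2 we also fix a consumer $\nu$, one of her signals, and an action that is optimal at that signal. For any offer $o$, let $R(o)$ be its expected yield given the signal and $a(o)$ its stake. Neither depends on her other offers.

\medskip\noindent\textbf{Step 1: filed offers cover their cost.} Withdrawing an offer is always allowed and leaves the other scores unchanged. Since stakes are positive, $R(o)\ge\kappa$ for each filed offer $o$.

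\medskip\noindent\textbf{Step 2: lower offers yield at most $\gamma\kappa$.} Consider an offer $o'$, and let $o$ be the filed offer of the same kind (public, or private on the same friend), if there is one. Call $o'$ \emph{lower} if each of its claims is at most $\tau$ times the corresponding claim of $o$ and, in case $o'$ is public, no greater than her private claim on the same friend. The first condition is void if there is no $o$. We show that $R(o')\le\gamma\kappa$ for every lower $o'$.

If $o'$ is public, she can file it in place of $o$ and change nothing else. If $o'$ is private, she can do so after withdrawing her public offer, if any. In units of private scores, that withdrawal costs her at most $wv|J|\le\underline a\,c_{pr}/M$.

If there is no $o$, optimality therefore gives $a(o')(R(o')-\kappa)\le a(o')\kappa/M$, and so $R(o')\le\gamma\kappa$. If there is an $o$, it gives
\[
a(o')\big(R(o')-\kappa\big)\le a(o)\big(R(o)-\kappa+\kappa/M\big).
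\]
When $R(o')>\kappa$, the face values satisfy $\kappa<F(o')\le\tau F(o)$, and hence $a(o')\ge\tau^{-M}a(o)\ge2a(o)$. It follows that
\begin{equation}\label{eq:double}
2\big(R(o')-\kappa\big)\le R(o)-\kappa+\kappa/M .
\end{equation}
By Step 1, \eqref{eq:double} also holds when $R(o')\le\kappa$.

Apply \eqref{eq:double} first to the offer obtained by multiplying all claims of $o$ by $\tau$. This offer is lower, and its expected yield is at least $\tau R(o)$. We get $(2\tau-1)R(o)\le(1+1/M)\kappa$, that is, $R(o)\le\gamma\kappa$. For an arbitrary lower $o'$, \eqref{eq:double} and $1/M\le\gamma-1$ now give $R(o')\le\gamma\kappa$.

\medskip\noindent\textbf{Step 3: undercutting the lowest claims does not pay.} Fix $i\in I$ and numbers $b_j\in\mathcal B$ for $j\in N_i$. Take a consumer $\nu$, a signal $t$ at which she stands in for $i$, and an action optimal at $t$. For $j\in N_i$, let $b_j'=b_j$ if $b_j$ is strictly below all her own claims on $j$, and $b'_j=0$ otherwise. Let $b_j'=0$ for her other friends.

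By the form of $\mathcal B$, each $b_j'$ is at most $\tau$ times any of her claims on $j$. So the public offer with claims $b'$ is lower, and so is the private offer with claim $b'_j$. If $B_j>b_j$, then $b'_j=b_j$ and this claim would win. By Step 2,
\[
v\sum_{j\in N_i}b_j\Pr(B_j>b_j\mid t,\text{action})\le\gamma c,\qquad
vb_j\Pr(B_j>b_j\mid t,\text{action})\le\gamma c_{pr}.
\]
Average over her equilibrium action, multiply by the probability of $t$, and sum over all pairs $(\nu,t)$ such that $\nu$ stands in for $i$ at $t$. Every state is counted exactly $r$ times, so both inequalities hold with unconditional probabilities.

Rounding any $b\in[0,1]$ down to $\mathcal B$ gives at least $\tau b$ and does not lower $\Pr(B_j>b)$. Hence the vector $m$ of \eqref{eq:m}, divided by $\gamma/\tau$, satisfies \eqref{eq:dual}. By Lemma \ref{lem:tail},
\begin{equation}\label{eq:virtual}
v\sum_j\E[1-B_j]\ge\PV(G)-(\gamma/\tau-1)v|J| .
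\end{equation}

\medskip\noindent\textbf{Step 4: the seller's accounts.} Call an offer \emph{executed} if it is public, or if it is private and its author files no public offer. Total refunds equal the total cost of executed offers. By Step 1, this is in expectation at most their total yield.

A claim in an executed offer is its author's lowest claim on that friend, so it equals $B_j$ if it wins. At most one consumer wins on $j$, and $j$ is reached exactly when somebody makes a claim on her. Expected refunds are thus at most $v\sum_j\E[B_j\mathbf 1\{j\text{ reached}\}]$. Since $B_j=1$ when $j$ is not reached, expected revenue net of refunds is at least $v\sum_j\E[1-B_j]$.

Each score is at most the yield, and at most two claims win on any friend. So the payments for scores total at most $2\eta v|J|$. With \eqref{eq:virtual},
\[
\Pi\ge\PV(G)-(\gamma/\tau-1+2\eta)\,v|J| .
\]
As $\gamma/\tau\to1$ when $M\to\infty$, a large $M$ and a small $\eta$ prove part (i).

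If only one channel is open and $\eta=w=1$, every offer is executed, and its expected payment is $\kappa+a(R-\kappa)\le R$. Then $\Pi\ge v\sum_j\E[1-B_j]$, and \eqref{eq:virtual} applies directly. If $c_{pr}\geq c$, each message in a plan can be replaced by a post without lowering $S_G$. This proves Remark \ref{rem:simple}.

\medskip\noindent\textbf{Part (ii).} Fix a program and an equilibrium in $\mathcal E_r(G)$. Condition on the seller's instructions, which are independent of the state. Each consumer then has, for each $i$ she might stand in for, a distribution over communication choices. Let $y_i$ be the expected number of posts by stand-ins for $i$, and $s_j$ the expected number of messages to $j$. This is a plan, and its cost is the expected cost of communication.

Suppose first that the $r|I|$ positions were filled by drawing consumers with replacement, and that a communication choice were drawn independently for each position. This does not change $(y,s)$. Divide the positions into $r$ groups, each with one position for every $i$. The groups are independent and identically distributed, and each reaches $j$ with probability at most $z_j/r$. So $j$ is missed with probability at least $(\max\{0,1-z_j/r\})^r$.

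For $z\le r$ we have $e^z(1-z/r)^r\ge(1-z^2/r^2)^r\ge1-z^2/r$, and $z^2e^{-z}\le4/e^2$. For $z>r$ we have $e^{-z}\le1/(er)$. In both cases, $j$ is missed with probability at least $e^{-z_j}-4/(e^2r)$.

The true distribution is obtained by conditioning on no consumer being drawn twice. A repetition has probability at most $(r|I|)^2/(3r^3|I|^2)=1/(3r)$, so conditioning changes any probability by at most that much. Since $4/e^2+1/3<1$,
\begin{equation}\label{eq:upper}
\text{surplus}\le S_G(y,s)+v|J|/r\le\PV(G)+v|J|/r .
\end{equation}
Averaging over the instructions proves part (ii).

Finally, the sup-inf in the proposition is at least $\PV(G)$ by (i), the inf-sup is at most $\PV(G)$ by (ii), and the former cannot exceed the latter. \qed

\subsection*{Proof of Proposition \ref{prop:plain}, page \pageref{prop:plain}}

Posting and also writing is strictly dominated, so we take an action to be a post or a set of messages, together with a claim on each friend reached.

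\medskip\noindent\textbf{Existence.} We use the following result \citep{Reny,MP}. A game with compact metric strategy spaces and bounded measurable payoffs has a mixed equilibrium if the sum of payoffs is upper semicontinuous and the game is uniformly payoff secure. The latter means that for each player, each strategy $x$ of hers and each $\delta>0$ there is a strategy $x'$ with this property: every profile of the rivals has a neighborhood on which $x'$ earns at least what $x$ earns against that profile, minus $\delta$.

Here strategy spaces are finite disjoint unions of cubes. The sum of payoffs is $v\sum_j\E[B_j\mathbf 1\{j\text{ reached}\}]$ minus expected costs, which is continuous. Let $x'$ multiply all claims of $x$ by a factor just below one. Wherever $x$ earns something against a profile, $x'$ wins outright against all nearby profiles. So the result applies.

\medskip\noindent\textbf{Two facts for a commonly known network.} Fix an equilibrium. Let $X_{\nu j}$ be the claim of $\nu$ on $j$, with $X_{\nu j}=\infty$ if she does not inform $j$. These variables are independent across consumers. Let
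\[
\mu_{\nu j}=\sup_{b\in[0,1]}b\Pr\big(X_{\nu'j}\ge b\text{ for all }\nu'\ne\nu\big)\ \ge\ m_j .
\]
Ties can be avoided by lowering a positive claim slightly, so $v\mu_{\nu j}$ is the supremum of what $\nu$ can earn on her friend $j$. Earnings are additive over friends. Hence, almost surely, each claim she makes on $j$ earns $v\mu_{\nu j}$ in expectation, and her communication choice maximizes the sum of the $v\mu_{\nu j}$ over the friends reached, minus its cost.

\smallskip\noindent\emph{Fact 1. If two consumers inform $j$ with probability one, then $m_j=0$.}

Let $\bar b$ be the essential supremum of $B_j$, and suppose that $\bar b>0$. Then $\mu_{\nu j}\ge m_j>0$ for all friends $\nu$ of $j$. By independence, some $\nu$ has $X_{\nu j}\le\bar b$ almost surely. Let $\nu'\ne\nu$ be a consumer who always informs $j$. Her claims above $\bar b$ would earn nothing, so $X_{\nu'j}\le\bar b$ almost surely as well. Since $B_j$ is at most either claim, each of the two claims lies in $(\bar b-\delta,\bar b]$ with positive probability, for every $\delta>0$.

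A claim of $\nu$ in this interval earns at most $v\Pr(X_{\nu'j}>\bar b-\delta)$. If $X_{\nu'j}$ had no atom at $\bar b$, this would be below $v\mu_{\nu j}$ for small $\delta$. So $X_{\nu'j}$ has an atom at $\bar b$, and by the same argument so does $X_{\nu j}$. But with the claim $\bar b$ consumer $\nu$ never wins alone, so she earns at most $v\mu_{\nu j}/2$. This is a contradiction.

\smallskip\noindent\emph{Fact 2. Let $J_2$ be the set of uninformed consumers with at least two informed friends. Then $vm_j\le c_{pr}$ for $j\in J_2$. If $\nu$ posts with probability less than one, the sum of $vm_j$ over her friends in $J_2$ is at most $c$.}

If $vm_j>c_{pr}$, every friend of $j$ informs her with probability one. For $j\in J_2$ this contradicts Fact 1. If $\nu$ does not always post, some set of messages is at least as good as a post. Summing over her friends,
\[
\sum_j\max\{0,v\mu_{\nu j}-c_{pr}\}\ge\sum_jv\mu_{\nu j}-c,
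\quad\text{that is,}\quad
\sum_j\min\{v\mu_{\nu j},c_{pr}\}\le c .
\]
For $j\in J_2$ the minimum is at least $vm_j$, which proves the fact.

\medskip\noindent\textbf{Part (i).} Each $i\in I$ has two stand-ins, so $N_i\subseteq J_2$ and $vm_j\le c_{pr}$ on $N_i$. If both stand-ins always post, $m_j=0$ on $N_i$ by Fact 1. Otherwise $v\sum_{j\in N_i}m_j\le c$ by Fact 2. So $m$ satisfies \eqref{eq:dual}, and Lemma \ref{lem:tail} applies with $\lambda=1$.

\medskip\noindent\textbf{Part (ii).} Fix $i\in I$, a nonempty $T\subseteq N_i$ and claims $(b_j)_{j\in T}$. Let $C(T)=\min\{c,c_{pr}|T|\}$. Whenever a consumer stands in for $i$, she can modify her equilibrium action as follows. She extends her communication so as to reach $T$, at an extra cost of at most $C(T)$. She claims $b_j$ on each $j\in T$ and keeps her other claims.

The new claim on $j$ wins outright whenever the equilibrium variable $B_j$ exceeds $b_j$. What she gives up is her equilibrium earnings on $T$, and in each state these sum to at most $v|T|$ over all consumers. None of these deviations is profitable. Summing over consumers,
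\[
r\,v\sum_{j\in T}b_j\Pr(B_j>b_j)-v|T|\le r\,C(T).
\]
Thus $v\sum_{j\in T}(m_j-1/r)\le C(T)$ for all such $T$, and $m_j'=\max\{0,m_j-1/r\}$ satisfies \eqref{eq:dual}. Apply \eqref{eq:tail} with $z=\min\{z_j^*,\ln r\}$:
\[
\E[1-B_j]\ge1-e^{-z_j^*}-\frac1r-z^*_jm_j'-\frac{\ln r}{r}.
\]
Summing over $j$ and using \eqref{eq:weak} gives the claim.

\medskip\noindent\textbf{Part (iii).} Let $I_0$ be the set of consumers who post with probability less than one. If $m_j>0$, Fact 1 shows that at most one friend of $j$ lies outside $I_0$. With Fact 2,
\[
v\sum_j\hat z_jm_j\le v\sum_{j\in J_2}m_j\Big(s_j+\sum_{i\in I_0:\,j\in N_i}y_i\Big)\le c_{pr}\sum_js_j+c\sum_iy_i .
\]
Now apply \eqref{eq:tail} with $z=\hat z_j$ and sum over $j$. \qed

\subsection*{Proof of Proposition \ref{prop:hard}, page \pageref{prop:hard}}

\textbf{Part (i).} Give weight $z$ to each of the posts and messages. The resulting plan has value at least $(1-e^{-z})V-zC$. Maximize over $z$.

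\medskip\noindent\textbf{Part (ii).} We follow the argument of \citet{GK}. By \citet{DS}, for every $\alpha>0$ it is $\mathsf{NP}$-hard to approximate set cover within a factor $(1-\alpha)\ln n$ on instances of size $n$. Suppose that the algorithm exists. Take a set cover instance with universe $U$ and optimum $k$. We may assume that $k$ is known, by trying all values and discarding the runs that fail.

While the set $J$ of uncovered elements is nonempty, run the algorithm on the sets restricted to $J$, with $c=xv|J|/k$, and add the selected sets to the cover. Suppose that it selects $\lambda k$ sets, which cover a fraction $\theta$ of $J$. Then
\[
\theta-\lambda x\ge\Psi(x)+\varepsilon\ge1-e^{-\lambda}-\lambda x+\varepsilon .
\]
So $0<\lambda\le1/x$, and
\[
1-\theta\le e^{-\lambda}-\varepsilon\le e^{-\lambda-\varepsilon}\le e^{-\lambda(1+\varepsilon x)} .
\]
The values of $\lambda$ in all rounds but the last therefore sum to at most $\ln|U|/(1+\varepsilon x)$. The cover has at most $k\big(\ln|U|/(1+\varepsilon x)+1/x\big)$ sets and is found in polynomial time. This implies $\mathsf P=\mathsf{NP}$. \qed

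\subsection*{Proof of Proposition \ref{prop:dense}, page \pageref{prop:dense}}

An optimal plan for $G$ is a plan for $G'$ with the same cost and weakly larger exposures, so $\PV(G')\ge\PV(G)$.

Suppose that $m_j=e^{-z_j^*}$ violates \eqref{eq:dual} for $G'$. If the exposures of the old plan rise in $G'$, so does its value. If they do not, the plan is not optimal in $G'$, by Lemma \ref{lem:kkt}. Either way $\PV(G')>\PV(G)$.

Suppose instead that $m$ satisfies \eqref{eq:dual} for $G'$. By concavity, $1-e^{-z_j}\le1-e^{-z_j^*}+m_j(z_j-z_j^*)$. By \eqref{eq:weak}, every plan for $G'$ then has value at most $v\sum_j(1-e^{-z^*_j}-m_jz_j^*)$. This equals $\PV(G)$, by the equality conditions in Lemma \ref{lem:kkt}. \qed

\subsection*{Proof of Proposition \ref{prop:mix}, page \pageref{prop:mix}}

Part (i) combines Proposition \ref{prop:main}(ii) with Proposition \ref{prop:plain}(ii). The lowest-claim program sends no instructions, so \eqref{eq:upper} holds for $(y^r,s^r)$. With Proposition \ref{prop:plain}(ii),
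\[
S_G(y^r,s^r)\ge\PV(G)-v|J|(2+\ln r)/r .
\]
Hence the sequence is bounded and its limit points are optimal. By Lemma \ref{lem:kkt}, every linked $j$ has $z_j\ge\ln(v/c_{pr})$, with equality if $s_j>0$. This is the stated formula. \qed

\section{Construction of the network in Proposition \ref{prop:posted}}\label{app:network}

Fix an integer $K\ge4/\varepsilon$. Let $n_1=2$ and $n_{k+1}=Kn_k^2$ for $k=1,\dots,K$. Put
\[
D=\prod_{k=1}^{K+1}(n_k-1),\qquad c=vD,\qquad x_k=1-\frac1{n_k},\qquad d_k=\frac{D}{x_k}.
\]
The $d_k$ are integers, and $1/2\le x_k<x_{k+1}$. A post to $d_k$ friends costs $vx_k$ per friend.

A \emph{grid of class $k$} is a rectangular array of uninformed consumers, with rows of length $d_k$ and columns of length $d_{k+1}$. Each row and each column is an audience. Let $H$ be a common multiple of the numbers $d_kd_{k+1}$. The network $G$ is a disjoint union of grids, with $Hn_k^2$ cells in grids of class $k$, for each $k=1,\dots,K$.

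\subsection*{Proof of Proposition \ref{prop:posted}, page \pageref{prop:posted}}

Give weight $\delta=1/n_k$ to each row of class $k$. The value per cell is $v\big(1-e^{-\delta}-(1-\delta)\delta\big)\ge v\delta^2/2$. Hence $\PV(G)\ge KvH/2$.

Now give each audience to two consumers, and fix a posted schedule with price $p\in[0,1]$. If $f_0\ge c$, it is an equilibrium for everybody to post, and the surplus is negative. Otherwise let
\[
h(\ell)=\frac{c\,(1-p)f(\ell)}{v\,(c-f_0)} .
\]
If each of the $d_k$ friends of a poster has $\ell$ referrers, her payoff has the sign of $h(\ell)-x_k$. The grids are separate games, so we choose an equilibrium in each. For a grid of class $k$ we use the first of the following cases that applies.

\begin{enumerate}[(a)]
\item $h(2)\ge x_k$. Let $\ell$ be the largest of $3$ and $4$ with $h(\ell)\ge x_{k+1}$, or $\ell=2$ if there is none. Both consumers of each row and $\ell-2$ consumers of each column post. No poster loses, and an idle consumer would face $h(\ell+1)<x_{k+1}$. The surplus per cell is at most $v(1-2x_k)\le0$.

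\item $h(1)\ge x_{k+1}$. One consumer of each column posts, and nobody else does. This is an equilibrium because $h(2)<x_k<x_{k+1}$. The surplus per cell is $v/n_{k+1}=v/(Kn_k^2)$.

\item $h(1)\le x_k$. Nobody posts, and the surplus is zero.

\item $x_k<h(1)<x_{k+1}$. Every finite game has an equilibrium that is invariant under its symmetries \citep{Nash}. So there is one in which the two consumers of each audience post with the same probability. For a given cell, let these probabilities be $L$ for its row and $L'$ for its column. Put $u=1-(1-L)(1-L')\le L+L'$. The surplus of the cell is
\[
v\big(1-(1-u)^2-2Lx_k-2L'x_{k+1}\big)\le v\big(2u/n_k-u^2\big)\le v/n_k^2 .
\]
\end{enumerate}

Case (d) occurs for at most one class, which contributes at most $vH$. Every other class contributes at most $vH/K$. Profit is at most surplus, so
\[
\Pi\le2vH\le(4/K)\,\PV(G)\le\varepsilon\,\PV(G).
\]
\qed

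\end{document}
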